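\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Av}{\mathbb{M}}
\newcommand{\Wass}{\mathbb{W}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[Closed loop dynamics with H\"older distributions]
{Closed Loop Dynamics with H\"older Distributions:\\
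Exact Residual for Quadratic Losses and Sharp Asymptotics in the Strongly Convex Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study gradient dynamics for $\mu$-strongly convex stochastic problems whose
distribution depends on the current decision in an $\alpha$-H\"older way,
$0<\alpha<1$, for the $\Wass_1$ distance. Trajectories need not converge, and we ask
how large their long-run mean square residual can be. For unregularized quadratic
losses with a fixed Hessian, the worst case for the first-order flow is, in natural
units, exactly
$v_\alpha^2=\frac{1-\alpha}{4\alpha}\big(\frac{2\alpha}{1+\alpha}\big)^{1/(1-\alpha)}$.
This value is attained in infinite dimension. In finite dimension it is never
attained, but periodic orbits approach it as the dimension grows. For general smooth
losses with a convex, possibly nonsmooth regularizer, the worst case lies between
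$v_\alpha^2$ and $2.43\,v_\alpha^2$, and is asymptotic to $v_\alpha^2$ as
$\alpha\to1$. For isotropic quadratic losses we also treat the inertial system with
viscous damping $\gamma$ and Hessian damping $\omega$. If
$\gamma^2+2\mu(\gamma\omega-1)>0$, the ratio of its worst case to $v_\alpha^2$ tends to
$\gamma^2/(\gamma^2+2\mu(\gamma\omega-1))$ as $\alpha\to1$.
\end{abstract}

\maketitle

\section{Introduction}

A decision rule often changes the data on which it will be evaluated. In performative
prediction \cite{PZMH,DX}, this is modeled by a family of probability measures
$(\mm_x)_x$ indexed by the decision. One then looks for an equilibrium, that is, a
point $\bar x$ such that
\begin{equation}\label{eq:equilibrium}
\bar x\in\argmin_{x}\ \Ex_{\xi\sim\mm_{\bar x}}f(x,\xi)+g(x).
\end{equation}
Ennaji, Fadili and Attouch \cite{EFA} approach \eqref{eq:equilibrium} through first
and second-order dynamics in which the data at time $t$ have law $\mm_{x(t)}$. Suppose
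that the objective is $\mu$-strongly convex, that its gradient is $\beta$-Lipschitz in
$\xi$, and that $x\mapsto\mm_x$ is $\tau$-Lipschitz for the Wasserstein distance
$\Wass_1$. They show that the first-order flow converges exponentially when
$\rho:=\beta\tau/\mu<1$, and that an inertial system does so under a stronger
condition. The analysis is extended to splitting dynamics in \cite{SEF}. In
\cite[Section~7]{EFA} the authors ask what happens if $x\mapsto\mm_x$ is only H\"older
continuous. This is the question we address.

Several results indicate that convergence should not be expected. H\"older self-maps
of an infinite-dimensional ball may have no fixed point, even approximately
\cite{Kirk,Barroso}. Equilibria are hard to compute beyond $\rho=1$ \cite{ACPSY},
although Halpern-type iterations give residual guarantees for mildly expansive maps
\cite{Dia}. Without any continuity, no-regret methods still produce stable
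\emph{mixtures} of decisions \cite{FP}. None of these works determines the residual left
by the closed loop dynamics themselves. We show that it has a sharp value, which can be
computed.

\subsection{Statement of the problem}
Let $\cH$ be a separable real Hilbert space and $\Xi$ a complete separable metric
space. Let $(\mm_y)_{y\in\cH}$ be probability measures on $\Xi$ with finite first
moment. Gradients are taken in the decision variable, and we set
\[
f_y:=\Ex_{\xi\sim\mm_y}f(\cdot,\xi),\qquad G_y:=g+f_y .
\]

\begin{assumption}\label{A1}
The function $g:\cH\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.
For every $x$, the map $\nabla f(x,\cdot)$ is $\beta$-Lipschitz. For every $y$, the
function $f_y$ is $C^1$ with $\nabla f_y=\Ex_{\xi\sim\mm_y}\nabla f(\cdot,\xi)$, and
$G_y$ is $\mu$-strongly convex.
\end{assumption}

\begin{assumption}[H\"older distributions]\label{A2}
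For some $\alpha\in(0,1)$ and $\tau>0$,
\[
\Wass_1(\mm_y,\mm_{y'})\le\tau\|y-y'\|^\alpha\qquad\text{for all }y,y'\in\cH .
\]
\end{assumption}

The first-order system of \cite{EFA} reads
\begin{equation}\tag{SMI}\label{SMI}
\dot x(t)+\partial G_{x(t)}(x(t))\ni0\qquad\text{for a.e. }t>0 .
\end{equation}
A solution is a curve $x\in W^{1,2}_{\rm loc}([0,\infty);\cH)$ with $g(x(0))<\infty$
that satisfies \eqref{SMI}. We do not claim existence or uniqueness in general. Our
upper bounds hold for every solution, and our examples come with one. We define the
\emph{residual} $\Res(x)\ge0$ by
\[
\Res(x)^2:=\limsup_{T\to\infty}\frac1T\int_0^T\|\dot x(t)\|^2\,\dd t .
\]
In the smooth case, $\|\dot x\|=\|\nabla G_x(x)\|$ is the defect in the optimality
condition for \eqref{eq:equilibrium}. In all cases,
$\mu\|x-\argmin G_x\|\le\|\dot x\|$.

Our exact results concern the following class, which contains mean estimation and
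least squares with a fixed design.

\begin{assumption}[Quadratic losses]\label{A3}
We have $g=0$ and $f(x,\xi)=\frac12\ip{\Sigma x}{x}-\ip{b(\xi)}{x}$, where
$\Sigma\succeq\mu\,\mathrm{Id}$ is bounded and self-adjoint and $b:\Xi\to\cH$ is
$\beta$-Lipschitz. The loss is \emph{isotropic} if $\Sigma=\mu\,\mathrm{Id}$.
\end{assumption}

\subsection{Contributions and organization of the paper}
Residuals are measured in the unit $\mu\rho^{1/(1-\alpha)}$, where $\rho=\beta\tau/\mu$.
Set
\begin{equation}\label{eq:v}
v_\alpha^2:=\frac{1-\alpha}{4\alpha}\Big(\frac{2\alpha}{1+\alpha}\Big)^{\frac1{1-\alpha}} .
\end{equation}
For instance, $v_{1/2}=1/3$, and $v_\alpha^2\sim(1-\alpha)/(4\sqrt e)$ as $\alpha\to1$.

Section~\ref{sec:prelim} contains the preliminaries. In Section~\ref{sec:upper} we
prove that $\Res(x)\le v_\alpha$ for quadratic losses, whatever their conditioning, and
we identify the correlations of the extremal trajectories (Theorem~\ref{thm:quad}).
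Under Assumptions~\ref{A1} and~\ref{A2} alone, we prove that
$\Res(x)\le1.56\,v_\alpha$ and $\Res(x)^2\le v_\alpha^2+8(1-\alpha)^{7/6}$
(Theorem~\ref{thm:general}).

In Section~\ref{sec:lower} we construct an isotropic quadratic problem in infinite
dimension with a trajectory of constant speed $v_\alpha$. We also construct
finite-dimensional problems with periodic orbits of nearly that speed
(Theorem~\ref{thm:example}). Hence the convergence theorem of \cite{EFA} fails for every
$\alpha<1$, however small $\tau$ is.

In Section~\ref{sec:inertial} we treat the inertial system for isotropic quadratic
losses (Theorem~\ref{thm:inertial}). With the tuning $\gamma=2\sqrt\mu$ of \cite{EFA},
its worst-case squared residual is asymptotic to $2v_\alpha^2/(1+2\omega\sqrt\mu)$ as
$\alpha\to1$. Section~\ref{sec:comments} lists what remains open.

The main tool is a differential inequality for the mean square displacement of a
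trajectory. Its equality case is an equation of the type derived by Sompolinsky,
Crisanti and Sommers \cite{SCS} in the mean-field theory of chaotic neural networks. We
borrow from them its interpretation as a particle moving on a separatrix. What we add
is that this solution is extremal among all H\"older feedback laws, and that it is
realized by an actual trajectory. The curves we use are screw lines in the sense of von
Neumann and Schoenberg \cite{vNS}. The frequency-domain constraints are in the spirit
of \cite{MR}.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Normalization}
Testing against unit vectors in the dual formula for $\Wass_1$, as in \cite{EFA}, gives
$\|\nabla f_y(x)-\nabla f_{y'}(x)\|\le\beta\tau\|y-y'\|^\alpha$. Let
$r=\rho^{1/(1-\alpha)}$. Replacing $x(t)$ by $x(t/\mu)/r$ and $G_y$ by
$G_{ry}(r\,\cdot)/(\mu r^2)$ divides the residual by $\mu r$ and reduces us to
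$\mu=\beta\tau=1$. \emph{All statements below use this normalization.} Thus
\begin{equation}\label{eq:holder}
\|\nabla f_y(x)-\nabla f_{y'}(x)\|\le\|y-y'\|^\alpha .
\end{equation}
Under Assumption~\ref{A3}, $\nabla G_y(x)=\Sigma x-S(y)$, where
$S(y)=\Ex_{\xi\sim\mm_y}b(\xi)$ satisfies
\begin{equation}\label{eq:S}
\|S(y)-S(y')\|\le\|y-y'\|^\alpha .
\end{equation}
Conversely, every $S:\cH\to\cH$ satisfying \eqref{eq:S} comes from an isotropic problem.
It suffices to take $\Xi=\cH$, $b(\xi)=\xi$, and $\mm_y$ the Dirac mass at $S(y)$.

We write
\[
\eps:=1-\alpha,\qquad \Psi(u):=u^\alpha-u,\qquad
\delta_\alpha^2:=\max_{u\ge0}\Psi(u)=\eps\,\alpha^{\alpha/\eps}\le\eps .
\]
The function $\Psi$ is concave. A direct computation gives
\begin{equation}\label{eq:ratio}
\delta_\alpha^2/v_\alpha^2=4(1-\eps/2)^{1/\eps}\le4/\sqrt e<2.43 .
\end{equation}
For $0<u\le1$ we have $\Psi(u)\le\eps u^\alpha\log(1/u)$ and $u^{1/4}\log(1/u)\le4/e$.
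Since $\Psi\le0$ on $[1,\infty)$, it follows that
\begin{equation}\label{eq:sqrt}
\Psi(u)\le2\eps\sqrt u\qquad\text{for all }u\ge0,\text{ if }\alpha\ge3/4 .
\end{equation}

\subsection{A differential inequality}
The strictly concave function $\frac1u\int_0^u\Psi=\frac{u^\alpha}{1+\alpha}-\frac u2$
attains its maximum $M$ at $u_\alpha$, where
\[
u_\alpha=\Big(\frac{2\alpha}{1+\alpha}\Big)^{1/\eps},\qquad M=\Psi(u_\alpha)=2v_\alpha^2 .
\]
Hence $V(u):=Mu-\int_0^u\Psi$ is nonnegative on $[0,\infty)$. Its only zeros are a simple
one at $0$ and a double one at $u_\alpha$, with $V''(u_\alpha)=\eps/2$. We can therefore
define an even function $D_\alpha:\R\to[0,u_\alpha)$ by
\begin{equation}\label{eq:profile}
|\ell|=\int_0^{D_\alpha(\ell)}\frac{\dd u}{\sqrt{2V(u)}} .
\end{equation}
It is of class $C^2$ and solves $D_\alpha''=M-\Psi(D_\alpha)$ with
$D_\alpha(0)=D_\alpha'(0)=0$. Moreover, $u_\alpha-D_\alpha$ and its first two derivatives
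decay exponentially.

\begin{lemma}\label{lem:ode}
Let $D:[0,\infty)\to[0,\infty)$ be bounded, with a locally Lipschitz derivative and
$D(0)=D'(0)=0$. If $D''\ge k-\Psi(D)$ almost everywhere, then $k\le M$. If $k=M$, then
$D=D_\alpha$.
\end{lemma}

\begin{proof}
Suppose that $k\ge M$. Then $D''\ge k/2$ near $0$, so $D'>0$ on a maximal interval
$(0,\ell_0)$. On this interval, $I:=\frac12(D')^2-V(D)$ satisfies $I(0)=0$ and
\[
I'=D'\big(D''-M+\Psi(D)\big)\ge(k-M)D'\ge0 .
\]
Assume that $I(\ell_1)>0$ for some $\ell_1<\ell_0$. Then $D'\ge\sqrt{2I(\ell_1)}$ on
$[\ell_1,\ell_0)$. This forces $\ell_0=\infty$ and makes $D$ unbounded, a contradiction.
So $I\equiv0$, which gives $k=M$ and $D'=\sqrt{2V(D)}$ on $(0,\ell_0)$. Thus $D=D_\alpha$
on that interval. Finally, $\ell_0=\infty$ because $D_\alpha'>0$ on $(0,\infty)$.
\end{proof}

\subsection{Time averages}
Let $x\in W^{1,2}_{\rm loc}([0,\infty);\cH)$ satisfy
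\begin{equation}\label{eq:tame}
\sup_t\|x(t)\|<\infty,\qquad\sup_t\int_t^{t+1}\|\dot x\|^2<\infty .
\end{equation}
Put $v=\Res(x)$, and choose $T_n\to\infty$ along which the upper limit defining $v$ is a
limit. We write
\[
[\varphi]_n:=\frac1{T_n}\int_0^{T_n}\varphi,\qquad
\Av\varphi:=\limsup_n\,[\varphi]_n,\qquad X_\ell(t):=x(t+\ell)-x(t).
\]
All the functions we average have uniformly bounded $L^1$ norms on unit intervals. A
bounded time shift therefore changes $[\varphi]_n$ by $O(1/T_n)$, and it is enough that
$\varphi$ be defined for large $t$. The average of the derivative of a bounded function
is also $O(1/T_n)$.

\begin{lemma}\label{lem:avg}
Along a subsequence, $[\|X_\ell\|^2]_n$ converges for each $\ell\ge0$ to a limit
$D(\ell)$. The function $D$ is bounded, $D'$ is Lipschitz, $D(0)=D'(0)=0$, and
\[
D''(\ell)\ge2v^2-\Av\|\dot X_\ell\|^2\qquad\text{for a.e. }\ell>0 .
\]
Consequently, if $\Av\|\dot X_\ell\|^2\le\Psi(D(\ell))+\eta$ for all $\ell>0$, then
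$v^2\le v_\alpha^2+\eta/2$.
\end{lemma}

\begin{proof}
Let $r_n(\ell)=[\ip{\dot x(\cdot+\ell)}{\dot x}]_n$. Then $|r_n|\le v^2+o(1)$ locally
uniformly. Along a subsequence, $r_n$ converges weakly-$*$ on every bounded interval to
a function $r$ with $|r|\le v^2$. Writing $X_\ell$ as an integral of $\dot x$, we get
\[
[\|X_\ell\|^2]_n=2\int_0^\ell(\ell-a)r_n(a)\,\dd a+o(1)
\longrightarrow2\int_0^\ell(\ell-a)r(a)\,\dd a=:D(\ell).
\]
So $D''=2r$, and $r\ge\liminf r_n$ almost everywhere by Fatou's lemma. It remains to
note that $2r_n(\ell)=2v^2-[\|\dot X_\ell\|^2]_n+o(1)$. The last claim follows from
Lemma~\ref{lem:ode} with $k=2v^2-\eta$.
\end{proof}

\section{First-order dynamics: upper bounds}\label{sec:upper}

\subsection{A first estimate}
We start by freezing the distribution, as in \cite{EFA}. Since no equilibrium need
exist, we freeze it at an arbitrary point $y$. Given a solution $x$ of \eqref{SMI}, set
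\[
e_y(t):=\nabla f_y(x(t))-\nabla f_{x(t)}(x(t)),\qquad p_y(t):=e_y(t)-\dot x(t).
\]
Then $p_y(t)\in\partial G_y(x(t))$ for almost every $t$, and
$\|e_y(t)\|\le\|x(t)-y\|^\alpha$ by \eqref{eq:holder}. We use the chain rule of
\cite[Lemma~3.3]{Brezis}. It states that if $h$ is proper, convex and lower
semicontinuous, $x\in W^{1,2}$, and $p\in L^2$ satisfies $p\in\partial h(x)$ almost
everywhere, then $h(x)$ is absolutely continuous with derivative $\ip{p}{\dot x}$. Hence
\begin{equation}\label{eq:energy}
\|\dot x\|^2+\|p_y\|^2+2\frac{\dd}{\dd t}G_y(x)=\|e_y\|^2\le\|x-y\|^{2\alpha}.
\end{equation}

\begin{proposition}\label{prop:first}
Under Assumptions~\ref{A1} and~\ref{A2}, every solution of \eqref{SMI} satisfies
\eqref{eq:tame} and $\Res(x)\le\delta_\alpha$.
\end{proposition}

\begin{proof}
Let $z_y=\argmin G_y$. By strong monotonicity,
\[
\frac12\frac{\dd}{\dd t}\|x-z_0\|^2\le\|x\|^\alpha\|x-z_0\|-\|x-z_0\|^2,
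\]
so $x$ is bounded. Since $\|p_0\|^2\ge2(G_0(x)-\min G_0)$, inequality \eqref{eq:energy}
with $y=0$ shows that $G_0(x(t))$ is bounded. Integrating the same inequality over unit
intervals gives \eqref{eq:tame}.

Now fix $T$, and take for $y$ the mean of $x$ over $[0,T]$. Let $u$ be the mean of
$\|x-y\|^2$. We have $\|p_y\|\ge\|x-z_y\|$, so the mean of $\|p_y\|^2$ is at least $u$.
The function $f_y-f_0$ is $\|y\|^\alpha$-Lipschitz, so $G_y(x(0))-G_y(x(T))$ is bounded
independently of $T$. Averaging \eqref{eq:energy} and using Jensen's inequality, we get
\[
\frac1T\int_0^T\|\dot x\|^2\le u^\alpha-u+O(1/T)\le\delta_\alpha^2+O(1/T).\qedhere
\]
\end{proof}

\subsection{Quadratic losses}
The previous proof compares $x(t)$ with a single point. To reach the sharp constant, we
compare $x(t)$ with $x(t+\ell)$ for all lags $\ell$ at once.

\begin{theorem}\label{thm:quad}
Under Assumptions~\ref{A2} and~\ref{A3}, every solution of \eqref{SMI} satisfies
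$\Res(x)\le v_\alpha$. If equality holds, there is a sequence $T_n\to\infty$ such that,
for every $\ell>0$,
\begin{equation}\label{eq:rigid}
\frac1{T_n}\int_0^{T_n}\big(\|x(t+\ell)-x(t)\|^2-D_\alpha(\ell)\big)^2\,\dd t\longrightarrow0 .
\end{equation}
In that case the trajectory is not relatively compact. In particular,
$\Res(x)<v_\alpha$ when $\dim\cH<\infty$.
\end{theorem}

\begin{proof}
The system is $\dot x+\Sigma x=S(x)$, so \eqref{eq:S} gives
\[
\|\dot X_\ell\|^2+\|\Sigma X_\ell\|^2+\frac{\dd}{\dd t}\ip{\Sigma X_\ell}{X_\ell}
\le\|X_\ell\|^{2\alpha}.
\]
The curve $x$ is bounded, hence Lipschitz. By the Arzel\`a--Ascoli theorem, we may assume
that $[\Psi(\|X_\ell\|^2)]_n$ converges to a continuous function $J(\ell)$. Using
$\|\Sigma X_\ell\|\ge\|X_\ell\|$ and then Jensen's inequality, we find
\[
\Av\|\dot X_\ell\|^2\le J(\ell)\le\Psi(D(\ell)).
\]
Lemma~\ref{lem:avg} with $\eta=0$ gives $\Res(x)\le v_\alpha$.

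Suppose that equality holds. Then $D''\ge M-J\ge M-\Psi(D)$, and Lemma~\ref{lem:ode}
gives $D=D_\alpha$. Hence $J=\Psi(D_\alpha)$ everywhere. Since $\Psi$ is strongly concave
on bounded intervals, this equality in Jensen's inequality implies \eqref{eq:rigid}.
Apply \eqref{eq:rigid} with $\ell=1,\dots,N$. We obtain a time $t$ for which the points
$x(t),x(t+1),\dots,x(t+N)$ have mutual squared distances at least $D_\alpha(1)/2$. As $N$
is arbitrary, the trajectory is not totally bounded.
\end{proof}

\subsection{General losses and regularizers}
Outside the quadratic class, the computation above acquires a cross term that has no
sign. We show that convexity makes this term negligible when $\alpha$ is close to $1$.

\begin{theorem}\label{thm:general}
Under Assumptions~\ref{A1} and~\ref{A2}, every solution of \eqref{SMI} satisfies
\[
\Res(x)^2\le\min\big\{2.43\,v_\alpha^2,\ v_\alpha^2+8(1-\alpha)^{7/6}\big\}.
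\]
\end{theorem}

\begin{proof}
The first bound follows from Proposition~\ref{prop:first} and \eqref{eq:ratio}. The
proposition also gives $v^2\le\eps$, which implies the second bound when $\alpha<3/4$. We
therefore assume that $\alpha\ge3/4$.

\smallskip\noindent\emph{Step 1: consequences of convexity.}
For times $s$ and $t$ at which \eqref{SMI} holds, set
\begin{gather*}
X=x(t)-x(s),\qquad Y=\dot x(t)-\dot x(s),\qquad w(t,s)=e_{x(s)}(t)-X,\\
Q(t,s)=w(t,s)-Y,\qquad B(t,s)=\ip{Q(t,s)}{X}.
\end{gather*}
Consider the convex function
\[
h_s(z)=G_{x(s)}(z)-G_{x(s)}(x(s))+\ip{\dot x(s)}{z-x(s)}-\tfrac12\|z-x(s)\|^2 .
\]
It is nonnegative and vanishes at $x(s)$. Moreover, $Q(t,s)\in\partial h_s(x(t))$. Hence
$0\le h_s(x(t))\le B(t,s)$. The subgradient inequality and the chain rule then give, for
any further time $t'$ at which \eqref{SMI} holds,
\begin{equation}\label{eq:convex}
\ip{Q(t,s)}{x(t')-x(t)}\le B(t',s),\qquad
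\int_s^{t'}\ip{Q(t,s)}{\dot x(t)}\,\dd t=h_s(x(t'))\ge0 .
\end{equation}

Expanding $\|w+X\|^2\le\|X\|^{2\alpha}$ yields
\[
\|w\|^2+2B+2\ip{Y}{X}\le\Psi(\|X\|^2).
\]
Take $t=s+\ell$ and average over $s$. The term $2\ip YX$ is the derivative of $\|X\|^2$,
so its average is $O(1/T_n)$ uniformly in $\ell$. Therefore
\begin{equation}\label{eq:wB}
[\|w(\cdot+\ell,\cdot)\|^2]_n\le\Psi\big([\|X_\ell\|^2]_n\big)+O(1/T_n),
\qquad \Av B(\cdot+\ell,\cdot)\le\eps/2 .
\end{equation}
The second inequality holds for negative $\ell$ as well.

\smallskip\noindent\emph{Step 2: the velocity varies slowly.}
Fix $\sigma>0$, and let
\[
u(s)=\frac{x(s+\sigma)-x(s)}{\sigma},\qquad
k(s)=\frac1\sigma\int_s^{s+\sigma}\|\dot x\|^2\ge\|u(s)\|^2 .
\]
The second relation in \eqref{eq:convex}, with $t'=s+\sigma$, reads
\[
k(s)-\ip{\dot x(s)}{u(s)}\le\frac1\sigma\int_0^\sigma\ip{w(s+\ell,s)}{\dot x(s+\ell)}\,\dd\ell .
\]
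Uniformly for $0\le\ell\le\sigma$, we have $[\|X_\ell\|^2]_n\le\sigma^2v^2+o(1)$. By
\eqref{eq:sqrt} and \eqref{eq:wB}, the average of $\|w\|^2$ is then at most
$2\eps\sigma v+o(1)$. Next,
\[
\|\dot x-u\|^2\le(\|\dot x\|^2-k)+2(k-\ip{\dot x}{u}),
\]
and the average of $\|\dot x\|^2-k$ tends to $0$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:slow}
\Av\|\dot x-u\|^2\le2v\sqrt{2\eps\sigma v}\le2\sqrt2\,\eps^{5/4}\sigma^{1/2}.
\end{equation}
The same bound holds for $\Av\|\dot x-u(\cdot-\sigma)\|^2$. Indeed,
\[
\|\dot x(s+\sigma)-u(s)\|^2-\|\dot x(s)-u(s)\|^2
=\|\dot x(s+\sigma)\|^2-\|\dot x(s)\|^2-\sigma\frac{\dd}{\dd s}\|u(s)\|^2,
\]
and the average of the right-hand side tends to $0$.

\smallskip\noindent\emph{Step 3: the cross term.}
Let $t=s+\ell$ and $a=u(t-\sigma)-u(s)$. The first relation in \eqref{eq:convex}, with
$t'=t-\sigma$ and with $t'=s+\sigma$, gives
\begin{align*}
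-\sigma\ip Qa&=\ip Q{x(t-\sigma)-x(t)}+\ip Q{x(s+\sigma)-x(t)}+\ip QX\\
&\le B(t-\sigma,s)+B(s+\sigma,s)+B(t,s).
\end{align*}
Since $w=Y+Q$ and $\|w-a\|^2\ge0$, we also have
\[
\|Y\|^2\le\|w\|^2+\|Y-a\|^2-2\ip Qa .
\]
Averaging over $s$ and using \eqref{eq:wB} and Step~2, we obtain
\[
\Av\|\dot X_\ell\|^2\le\Psi(D(\ell))+8\sqrt2\,\eps^{5/4}\sigma^{1/2}+\frac{3\eps}{\sigma}.
\]
For $\sigma=\eps^{-1/6}$, the last two terms add up to at most $16\eps^{7/6}$.
Lemma~\ref{lem:avg} concludes the proof.
\end{proof}

\section{Extremal trajectories}\label{sec:lower}

\subsection{Admissible measures}
Let $\phi:\R\to(-1,\infty)$ be even and continuous. Let $\nu$ be a finite symmetric
measure on $\R$ for which $\phi$ is integrable, and set
\[
D_\nu(\ell)=2\int(1-\cos\ell\lambda)\,\dd\nu(\lambda),\qquad
E_\nu(\ell)=2\int(1-\cos\ell\lambda)\,\phi(\lambda)\,\dd\nu(\lambda).
\]

\begin{definition}
The measure $\nu$ is \emph{$\phi$-admissible} if $E_\nu(\ell)\le\Psi(D_\nu(\ell))$ for
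all $\ell$.
\end{definition}

Where $D_\nu>0$, this condition reads $E_\nu/D_\nu\le D_\nu^{-\eps}-1$. Where $D_\nu=0$,
it holds trivially.

\begin{lemma}\label{lem:trunc}
Suppose that $\phi$ is nondecreasing in $|\lambda|$. Restricting $\nu$ to an interval
$[-\Lambda,\Lambda]$ increases neither $D_\nu$ nor, where it remains defined,
$E_\nu/D_\nu$. In particular, it preserves $\phi$-admissibility.
\end{lemma}

\begin{proof}
The ratio $E_\nu/D_\nu$ is a weighted mean of $\phi$, and the restriction removes only
the largest values of $\phi$.
\end{proof}

The next result shows that the profile \eqref{eq:profile} is the squared distance
function of a curve in Hilbert space.

\begin{proposition}\label{prop:pd}
There is a $\lambda^2$-admissible measure $\nu_\alpha$ with $D_{\nu_\alpha}=D_\alpha$,
$E_{\nu_\alpha}=\Psi(D_\alpha)$ and $\int\lambda^2\dd\nu_\alpha=v_\alpha^2$. More
generally, for every $k>0$, the maximum of $k\int\lambda^2\dd\nu$ over
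$k\lambda^2$-admissible measures is $v_\alpha^2$.
\end{proposition}

\begin{proof}
Let $z=1-D_\alpha/u_\alpha$. The equation for $D_\alpha$ becomes
\[
z-z''=\theta P(z),\qquad P(z):=1-(1-z)^\alpha,\qquad\theta:=u_\alpha^{-\eps}.
\]
Since $z$ is bounded, $z=\theta K*P(z)$ with $K(\ell)=\frac12e^{-|\ell|}$. We claim that
$z$ is positive definite.

For an even measurable function $\zeta:\R\to[0,1]$, define
\begin{equation}\label{eq:T}
\mathcal T\zeta=\theta K*P(\zeta)+\big(1-\theta(K*P(\zeta))(0)\big)e^{-|\cdot|}.
\end{equation}
For $\ell\ge0$, this can be written as
\[
\mathcal T\zeta(\ell)=e^{-\ell}
+\frac\theta2\int_0^\infty\big(e^{-|\ell-a|}-e^{-\ell-a}\big)P(\zeta(a))\,\dd a .
\]
Thus $\mathcal T$ preserves order, and $\mathcal Tz=z$. The iterates $\zeta_0=0$,
$\zeta_{j+1}=\mathcal T\zeta_j$ therefore increase to a fixed point $\zeta$ of
$\mathcal T$ with $0\le\zeta\le z$.

Since $\zeta_j\le z$, the coefficient of $e^{-|\cdot|}$ in \eqref{eq:T} is at least
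$1-z(0)=0$ at every step. The Taylor coefficients of $P$ at $0$ are nonnegative and sum
to $1$, and $K$ has a positive Fourier transform. By induction, every $\zeta_j$ is
positive definite, and so is $\zeta$.

We now identify $\zeta$. It satisfies $\zeta(0)=1$ and $\zeta-\zeta''=\theta P(\zeta)$ on
$(0,\infty)$. Both $\zeta$ and $\zeta''$ tend to $0$ at infinity, hence so does $\zeta'$.
It follows that $D=u_\alpha(1-\zeta)$ solves $D''=M-\Psi(D)$ on $(0,\infty)$, and that the
conserved quantity $\frac12(D')^2-V(D)$ equals $0$. As $V(0)=0$, we get $D'(0^+)=0$.
Lemma~\ref{lem:ode} gives $D=D_\alpha$, that is, $\zeta=z$. The claim is proved.

By Bochner's theorem, $\frac{u_\alpha}2z(\ell)=\int\cos\ell\lambda\,\dd\nu_\alpha$ for a
finite symmetric measure $\nu_\alpha$. Then $D_{\nu_\alpha}=D_\alpha$. Since $z$ is of
class $C^2$, this measure has a finite second moment. For any such measure and
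$\phi=\lambda^2$, we have
\[
D_\nu''=2\int\lambda^2\dd\nu-E_\nu .
\]
Comparing with $D_\alpha''=M-\Psi(D_\alpha)$ proves the two other identities. The same
formula and Lemma~\ref{lem:ode} show that $\int\lambda^2\dd\nu\le v_\alpha^2$ for every
$\lambda^2$-admissible $\nu$. The dilation $\lambda\mapsto\sqrt k\,\lambda$ reduces the
general case to $k=1$.
\end{proof}

\subsection{Construction of the examples}

\begin{theorem}\label{thm:example}
Let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] There is an infinite-dimensional isotropic quadratic problem satisfying
Assumption~\ref{A2} for which \eqref{SMI} has a solution with
\[
\|\dot x(t)\|=v_\alpha,\qquad\|x(t)-x(s)\|^2=D_\alpha(t-s)\qquad\text{for all }s,t\ge0 .
\]
\item[(ii)] For every $v<v_\alpha$, there is a finite-dimensional isotropic quadratic
problem satisfying Assumption~\ref{A2} for which \eqref{SMI} has a periodic solution with
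constant speed larger than $v$. Its distribution map is also Lipschitz, so solutions of
the Cauchy problem are unique.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\nu$ be $\lambda^2$-admissible. Regard $\cH=L^2(\nu;\mathbb C)$ as a real Hilbert
space, and put
\[
x(t)=e^{i\lambda t},\qquad y(t)=x(t)+\dot x(t)=(1+i\lambda)e^{i\lambda t}.
\]
Then $x$ is of class $C^1$, with $\|\dot x\|^2=\int\lambda^2\dd\nu$ and
$\|x(t)-x(s)\|^2=D_\nu(t-s)$. Moreover,
\[
\|y(t)-y(s)\|^2=(D_\nu+E_\nu)(t-s)\le\|x(t)-x(s)\|^{2\alpha}.
\]
By Lemma~\ref{lem:ext} in the appendix, the map $x(t)\mapsto y(t)$ extends to a map
$S:\cH\to\cH$ satisfying \eqref{eq:S}. The curve $x$ solves $\dot x+x=S(x)$, which is
\eqref{SMI} for the associated isotropic problem. Taking $\nu=\nu_\alpha$ proves (i).

For (ii), let $c=\frac12(u_\alpha-D_\alpha)$. This function is integrable, so
$\nu_\alpha$ has a continuous density $\varrho$. Choose $\Lambda>0$ and
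$\vartheta\in(0,1)$ such that
$\vartheta\int_{-\Lambda}^\Lambda\lambda^2\varrho\,\dd\lambda>v^2$. For $T>0$, let $\nu_T$
give the mass $\frac{2\pi}T\varrho(\lambda)$ to each $\lambda\in\frac{2\pi}T\mathbb Z$.
By Poisson summation,
\[
\int\cos\ell\lambda\,\dd\nu_T=\sum_{j\in\mathbb Z}c(\ell+jT).
\]
The functions $c$, $c'$ and $c''$ decay exponentially. Hence, as $T\to\infty$, both
$D_{\nu_T}-D_\alpha$ and $E_{\nu_T}-\Psi(D_\alpha)$ tend to $0$ uniformly on
$[-T/2,T/2]$.

Let $\nu$ be $\vartheta$ times the restriction of $\nu_T$ to $[-\Lambda,\Lambda]$. For
large $T$, convergence of Riemann sums gives $\int\lambda^2\dd\nu>v^2$. Let us check that
$\nu$ is admissible. By periodicity, it is enough to consider $|\ell|\le T/2$ with
$D_\nu(\ell)>0$. If $D_{\nu_T}(\ell)\le(1+\Lambda^2)^{-1/\eps}$, then
\[
E_\nu/D_\nu\le\Lambda^2\le D_\nu^{-\eps}-1 .
\]
On the remaining lags, $D_{\nu_T}$ stays in a fixed compact subset of $(0,\infty)$. For
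large $T$, Lemma~\ref{lem:trunc} then gives, uniformly,
\[
\frac{E_\nu}{D_\nu}\le\frac{E_{\nu_T}}{D_{\nu_T}}=D_{\nu_T}^{-\eps}-1+o(1)
\le(\vartheta D_{\nu_T})^{-\eps}-1\le D_\nu^{-\eps}-1 .
\]
Thus $\nu$ is admissible. It has finite support, so $\cH$ has finite dimension, and $x$
is $T$-periodic. Since $E_\nu\le\Lambda^2D_\nu$, we may apply Lemma~\ref{lem:ext} with
$\psi(u)=\min\{u^\alpha,(1+\Lambda^2)u\}$. The resulting map $S$ is also Lipschitz.
\end{proof}

Together, Theorems~\ref{thm:quad}, \ref{thm:general} and~\ref{thm:example} show that the
worst residual is exactly $v_\alpha$ for quadratic losses. For the whole class of
Assumption~\ref{A1}, it is $(1+o(1))v_\alpha$ as $\alpha\to1$.

\begin{example}
For $\alpha=1/2$, everything is explicit. We have
$V(u)=\frac u2\big(\sqrt u-\frac23\big)^2$ and
$D_{1/2}(\ell)=\frac49(1-e^{-|\ell|/2})^2$. In $\cH=L^2(\R)$, consider the traveling pulse
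\[
x(t)=k(t-\cdot),\qquad k(r)=\tfrac2{\sqrt3}\big(e^{-r/2}-e^{-r}\big)\mathbf 1_{r>0}.
\]
With $y=x+\dot x$, one checks directly that
\[
\|y(t)-y(s)\|^2=\tfrac23\big(1-e^{-|t-s|/2}\big)=\|x(t)-x(s)\|,\qquad\|\dot x(t)\|=\tfrac13 .
\]
\end{example}

\section{The inertial system with Hessian damping}\label{sec:inertial}

For $\gamma>0$ and $\omega\ge0$, the second-order system of \cite{EFA}, which builds on
\cite{AABR}, is
\begin{equation}\tag{ISEHD}\label{ISEHD}
\frac{\dd}{\dd t}\big(\dot x+\omega\nabla G_x(x)\big)+\gamma\dot x+\nabla G_x(x)=0 .
\end{equation}
We require $x$ and $p:=\dot x+\omega\nabla G_x(x)$ to be of class $C^1$, so the
distribution map is never differentiated. The time scale is now $1/\sqrt\mu$, and the
normalization replaces $(\gamma,\omega)$ by $(\gamma/\sqrt\mu,\omega\sqrt\mu)$.

In this section the loss is isotropic and quadratic, so that $\nabla G_x(x)=x-S(x)$. Let
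$R_\alpha(\gamma,\omega)^2$ be the supremum of
\[
\limsup_{T\to\infty}\frac1T\int_0^T\|x(t)-S(x(t))\|^2\,\dd t
\]
over all $\cH$, all $S$ satisfying \eqref{eq:S}, and all solutions of \eqref{ISEHD}. Set
\[
\kappa=\gamma^2+2(\gamma\omega-1),\qquad
\phi(\lambda)=\frac{\lambda^2(\lambda^2+\kappa)}{1+\omega^2\lambda^2},\qquad
\chi(\lambda)=\frac{\lambda^2(\lambda^2+\gamma^2)}{1+\omega^2\lambda^2}.
\]

\begin{theorem}\label{thm:inertial}
For isotropic quadratic losses, the following hold.
\begin{enumerate}
\item[(i)] For all $\alpha\in(0,1)$, $\gamma>0$ and $\omega\ge0$,
\[
R_\alpha(\gamma,\omega)^2=\sup\Big\{\int\chi\,\dd\nu:\ \nu\text{ is $\phi$-admissible}\Big\}.
\]
In particular, $R_\alpha(\gamma,\omega)=v_\alpha$ when $\gamma\omega=1$.
\item[(ii)] For fixed $(\gamma,\omega)$ with $\kappa>0$,
\[
\lim_{\alpha\to1}\frac{R_\alpha(\gamma,\omega)^2}{v_\alpha^2}
=\frac{\gamma^2}{\gamma^2+2(\gamma\omega-1)} .
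\]
\end{enumerate}
\end{theorem}

\begin{remark}
Fix $(\gamma,\omega)$ with $\kappa>0$, and take $\alpha$ close enough to $1$. The inertial
system is then strictly worse than \eqref{SMI} if $\gamma\omega<1$, and strictly better if
$\gamma\omega>1$. The convergence theorem of \cite{EFA} requires $\gamma=2$ and
$\omega\le1/2$ in our units. In that range the limit in (ii) is $2/(1+2\omega)\ge1$.
Without Hessian damping, inertia asymptotically doubles the squared residual.
\end{remark}

\begin{proof}
(i) With $y=S(x)$, the system reads
\begin{equation}\label{eq:lin}
\dot x=p-\omega(x-y),\qquad\dot p=-\gamma p+(\gamma\omega-1)(x-y).
\end{equation}
This is an exponentially stable linear system with input $y$. Its transfer function from
$y$ to $x$ is
\[
\mathsf H(\lambda)=\frac{1+i\omega\lambda}{1-\lambda^2+i(\gamma+\omega)\lambda},
\qquad\text{and}\qquad
|\mathsf H|^{-2}=1+\phi,\quad|\mathsf H^{-1}-1|^2=\chi .
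\]
Since $\|y\|\le\|S(0)\|+\|x\|^\alpha$ and $\alpha<1$, stability implies that $x$, $p$ and
$y$ are bounded. So $\dot x$ is bounded, and $y$ is uniformly continuous. Extending $y$ by
zero to negative times, we have $x=h*y+o(1)$ as $t\to\infty$, where $h\in L^1$ has Fourier
transform $\mathsf H$.

Choose $T_n$ realizing the upper limit. Along a subsequence, $[\ip{y(\cdot+\ell)}{y}]_n$
converges to a continuous positive definite function of $\ell$. We write it as
$\int\cos\ell\lambda\,\dd\pi$, with $\pi$ symmetric. By dominated convergence,
$[\|k*y\|^2]_n\to\int|\hat k|^2\dd\pi$ for every finite real measure $k$. Put
$\nu=|\mathsf H|^2\pi$. Then
\begin{gather*}
[\|X_\ell\|^2]_n\to D_\nu(\ell),\qquad
[\|y(\cdot+\ell)-y\|^2]_n\to(D_\nu+E_\nu)(\ell),\\
[\|x-y\|^2]_n\to\int\chi\,\dd\nu .
\end{gather*}
By \eqref{eq:S} and Jensen's inequality, $D_\nu+E_\nu\le D_\nu^\alpha$. Thus $\nu$ is
$\phi$-admissible.

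Conversely, let $\nu$ be $\phi$-admissible. In $L^2(\nu;\mathbb C)$, put
\[
x(t)=e^{i\lambda t},\qquad y(t)=\frac{e^{i\lambda t}}{\mathsf H(\lambda)},\qquad
p(t)=\frac{i\lambda(1-\gamma\omega)}{1+i\omega\lambda}\,e^{i\lambda t}.
\]
These curves are continuous in $L^2(\nu;\mathbb C)$, because $1+\lambda^2\le C(1+\phi)$.
They satisfy \eqref{eq:lin} for each $\lambda$, hence in $L^2(\nu;\mathbb C)$. As in
Theorem~\ref{thm:example}, the map $x(t)\mapsto y(t)$ extends to a map $S$ satisfying
\eqref{eq:S}. Moreover, $\|x(t)-y(t)\|^2=\int\chi\,\dd\nu$ for all $t$. This proves the
formula.

If $\gamma\omega=1$, then $\phi=\chi=\gamma^2\lambda^2$, and Proposition~\ref{prop:pd}
gives $R_\alpha(\gamma,\omega)=v_\alpha$.

\smallskip
(ii) Let $\alpha\ge3/4$ and fix $\Lambda>0$. We first prove a tail estimate. Let
$\tilde\phi$ be a symbol with $\tilde\phi(0)=0$ and $\tilde\phi\ge c\lambda^2$ for some
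$c>0$, and let $\nu$ be $\tilde\phi$-admissible. Averaging $E_\nu\le\eps$ over longer and
longer intervals gives $\int\tilde\phi\,\dd\nu\le\eps/2$. Hence
$D_\nu(\ell)\le\eps\ell^2/(2c)$. For $|\lambda|>\Lambda$, the mean of
$2(1-\cos\ell\lambda)$ over $0\le\ell\le2/\Lambda$ is at least $1$. Admissibility and
\eqref{eq:sqrt} therefore yield
\begin{equation}\label{eq:tail}
\int_{|\lambda|>\Lambda}\tilde\phi\,\dd\nu\le\max_{0\le\ell\le2/\Lambda}\Psi(D_\nu(\ell))
\le\frac{4\,\eps^{3/2}}{\Lambda\sqrt{2c}} .
\end{equation}

Since $\kappa>0$, the function $\phi$ increases with $|\lambda|$. Also,
$\phi\ge c\lambda^2$ and $\chi\le C\phi$ for constants depending only on
$(\gamma,\omega)$. Let $k_-$ and $k_+$ be the infimum and the supremum of $\phi/\lambda^2$
on $0<|\lambda|\le\Lambda$. Define $c_-$ and $c_+$ in the same way for $\chi/\lambda^2$.

Let $\nu$ be $\phi$-admissible. By Lemma~\ref{lem:trunc}, its restriction to
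$[-\Lambda,\Lambda]$ is $\phi$-admissible, hence $k_-\lambda^2$-admissible.
Proposition~\ref{prop:pd} and \eqref{eq:tail} give
\[
\int\chi\,\dd\nu\le\frac{c_+}{k_-}\,v_\alpha^2+O(\eps^{3/2}).
\]
For the reverse bound, take a $k_+\lambda^2$-admissible measure with
$k_+\int\lambda^2\dd\nu=v_\alpha^2$. Its restriction to $[-\Lambda,\Lambda]$ is
$k_+\lambda^2$-admissible, hence $\phi$-admissible. By \eqref{eq:tail} with
$\tilde\phi=k_+\lambda^2$,
\[
R_\alpha(\gamma,\omega)^2\ge\frac{c_-}{k_+}\,v_\alpha^2-O(\eps^{3/2}).
\]
The implied constants depend only on $\gamma$, $\omega$ and $\Lambda$. Divide by
$v_\alpha^2\sim\eps/(4\sqrt e)$, let $\alpha\to1$, and then let $\Lambda\to0$. Since
$k_\pm\to\kappa$ and $c_\pm\to\gamma^2$, the result follows.
\end{proof}

\section{Comments, extensions and future work}\label{sec:comments}

Under H\"older sensitivity, no smallness condition on $\rho$ restores the convergence of
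\eqref{SMI}. What survives is a residual of size $\mu\rho^{1/(1-\alpha)}v_\alpha$ in the
worst case, exactly for quadratic losses and up to a factor $1.56$ in general. The
following points are not settled here.

\subsection*{Nonquadratic problems}
For fixed $\alpha$, we do not know the best constant under Assumption~\ref{A1} alone. The
exponent $7/6$ in Theorem~\ref{thm:general} has not been optimized. Monotone operators
that are not subdifferentials, which \cite{EFA} allows, are not covered by our upper
bounds.

\subsection*{Dimension and stability}
We have not determined how fast the worst case in dimension $d$ approaches $v_\alpha$. Our
examples provide one bad trajectory, and we do not claim that it attracts other initial
conditions.

\subsection*{Choice of the damping}
For fixed $\alpha$ and $\gamma\omega\ne1$, Theorem~\ref{thm:inertial} gives the worst case
only as the value of a convex program. It would be interesting to know whether the curve
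$\gamma\omega=1$ separates helpful from harmful inertia for every $\alpha$.

\appendix
\section{Extension of H\"older maps}

The following form of Kirszbraun's theorem is classical; see \cite{GZ,Minty}. We recall a
proof for completeness.

\begin{lemma}\label{lem:ext}
Let $\psi:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\psi(0)=0$. Let $S$
be a map from a nonempty subset of $\cH$ into $\cH$ such that
$\|S(x)-S(x')\|^2\le\psi(\|x-x'\|^2)$. Then $S$ extends to $\cH$ with the same inequality.
\end{lemma}

\begin{proof}
By Zorn's lemma and the weak compactness of balls, it suffices to treat one new point $x$
and finitely many old points $x_i$. We need a point $y$ such that
$\|y-S(x_i)\|^2\le\psi(\|x-x_i\|^2)$ for all $i$. By the minimax theorem, $y$ exists if
\[
\tfrac12\Ex\,\psi(\|Z-Z'\|^2)\le\Ex\,\psi(\|Z\|^2)
\]
whenever $Z$ and $Z'$ are independent with a common law on the points $x_i-x$. On the
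finitely many arguments involved, $\psi$ agrees with a nonnegative combination of
functions $\min\{u,c\}$. For such a function, let $q$ be the probability of the event
$A=\{\|Z\|^2\le c\}$. The left-hand side is at most
\[
\tfrac c2(1-q^2)+q\,\Ex\big(\|Z\|^2\mathbf 1_A\big)
\le c(1-q)+\Ex\big(\|Z\|^2\mathbf 1_A\big),
\]
and the last expression is the right-hand side.
\end{proof}

\end{document}
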